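\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Removing the outlier bias of estimated autocorrelations via forward ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust estimators of the autocorrelation function limit the bias caused by a fixed fraction of outliers. We ask whether ratios of observations contain enough information to eliminate it. Suppose that a fraction $\epsilon<1/2$ of a stationary Gaussian series of length $T$ is replaced by outliers that are independent of the series and have random signs. Their dates and sizes are otherwise unrestricted. The extant median, Quasi Maximum Likelihood and plug-in ratio estimators are then inconsistent. We propose a closed-form estimator, based on two averages of the same ratios, that is consistent and has rate $T^{-1/2}$ at every fixed value of the autocorrelation. Its largest root mean squared error is of order $T^{-1/2}+\epsilon^{2/3}T^{-1/6}$, and we prove that no estimator, whether based on ratios or not, improves this order. If a further fraction $\eta$ of the observations is altered in a completely arbitrary way, the same estimator remains optimal, with rate $\nu+\epsilon^{2/3}\nu^{1/3}$, where $\nu=T^{-1/2}+\eta$. Consistent estimation is impossible if $\epsilon=1/2$ or if the condition on the signs is dropped.
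\end{abstract}

\section{Introduction}

A few outliers are enough to distort the sample correlogram, and many robust alternatives are available; see, for example, Ma and Genton (2000) and the survey by D\"urre, Fried and Liboschik (2015). Building on Hurwicz (1950) and Reschenhofer (2019), Monta\~n\'es and Ruiz (2026) propose three estimators of the autocorrelation $\rho(h)$ that use only the forward ratios $y_{t+h}/y_t$. They contaminate simulated series with a fixed fraction of outliers with random signs, and read the results as showing that the bias disappears in large samples. However, in their Table 1, with $\rho(1)=0.5$, known mean and the largest outliers, the averages of the recommended estimator are 0.437, 0.447 and 0.451 for $T=50$, 100 and 200. This raises the question studied here. Can the outlier bias be removed exactly using only the forward ratios, and could an estimator that uses the whole series do better?

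The classical theory treats this bias as something to be bounded; see K\"unsch (1984) and Martin and Yohai (1986, 1991). For independent data with a fraction $\epsilon$ of arbitrary outliers, the optimal error for a covariance matrix of fixed dimension is of order $T^{-1/2}+\epsilon$; see Chen, Gao and Ren (2018). Consistency has been obtained under additional structure. Bhatia, Jain, Kamalaruban and Kar (2016) establish it for autoregressions with up to order $T/\log T$ additive outliers, which is a vanishing fraction. Kotekal and Gao (2024) allow a fixed fraction of mean shifts in independent Gaussian data, in which case the optimal rate for the variance is $1/\log T$. It is also known that serial dependence can identify the unrestricted components of a finite-state hidden Markov model; see Gassiat, Cleynen and Robin (2016). As far as we know, no estimator of $\rho(h)$ has been shown to be consistent when a fixed fraction of the series is replaced by outliers whose dates and sizes follow no model.

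In this paper, we construct such an estimator. Outliers with random signs act on odd functions of the ratios as missing observations do: they multiply every expectation by the fraction $c$ of clean pairs. With missing data, $c$ is known and one divides by it; see Parzen (1963). Here it is unknown, and the outliers need not be individually detectable. However, the Cauchy distribution of the ratios provides two odd functions with expectations $c\beta$ and $c\beta^3$, where $\beta$ is a known one-to-one transformation of $\rho(h)$. Their sample means determine $\beta$.

Our main result is that this simple estimator has the optimal rate among all estimators. With at most $\epsilon T$ such outliers and at most $\eta T$ further arbitrary alterations, the minimax root mean squared error (RMSE) is of order
\begin{equation}
\label{eq:rate}
\nu+\epsilon^{2/3}\nu^{1/3},\qquad \nu=T^{-1/2}+\eta .
\end{equation}
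For $\eta=0$ and fixed $\epsilon>0$, this is $T^{-1/6}$. The lower bound is the harder part. It uses moment matching, which is familiar from finite mixtures; see Heinrich and Kahn (2018) and Wu and Yang (2020). What is new is an explicit random pattern of outlier clusters that hides a change in $\rho(h)$, up to third order, in the joint distribution of all $T$ observations.

Section \ref{sec:prelim} describes the contamination model and the limits of the extant ratio estimators. Section \ref{sec:est} introduces the new estimator and obtains its error and asymptotic distribution. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} concludes.

\section{Forward ratios in contaminated series}
\label{sec:prelim}

In this section, we fix the model and show that the available ratio estimators are inconsistent in it.

\subsection{The contamination model}

Let $x_t$ be a stationary Gaussian process with zero mean, unknown variance $\sigma^2>0$ and autocorrelations satisfying
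\begin{equation}
\label{eq:M}
\sum_{j\in\mathbb Z}|\rho(j)|\le M,
\end{equation}
where $M\ge2$ is a constant. Fix a lag $h\ge1$, let $T\ge2h$, and write $\rho=\rho(h)$ and $n=T-h$. Following the replacement model of Martin and Yohai (1986), define
\begin{equation}
\label{eq:model}
y_t^0=\begin{cases}x_t,&t\notin O,\\ w_t,&t\in O,\end{cases}\qquad t=1,\dots,T,
\end{equation}
where the set of dates $O$ and the outliers $w=(w_t)_{t\in O}$ satisfy the following conditions.
\begin{enumerate}
\item[(I)] The pair $(O,w)$ is independent of the process $x$.
\item[(S)] Given $O$, the distribution of $w$ is unchanged when the sign of any one coordinate is reversed.
\end{enumerate}
Condition (S) says that the signs are fair coin tosses. The dates and the sizes $|w_t|$ may be deterministic, clustered or nonstationary, and no moments are required.

The observed series $y_t$ differs from $y^0_t$ at no more than $\eta T$ dates. These last alterations are unrestricted: they may depend on $x$, $O$, $w$ and on additional randomness. We denote by $\mathcal P(\epsilon,\eta)$ the class of all such models with $|O|\le\epsilon T$ almost surely, where $\epsilon,\eta\in[0,1/2]$. The fraction of clean pairs is
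\[
c=n^{-1}\#\{t\le n:\ t\notin O,\ t+h\notin O\},
\]
so that $c\ge1-2\epsilon T/n$ in $\mathcal P(\epsilon,\eta)$.

For limit distributions, we use the \emph{Bernoulli design}. In it, $\eta=0$, each date belongs to $O$ independently with probability $p<1$, and the outliers are \textit{i.i.d.}, symmetric and nonzero. We then write $\bar c=(1-p)^2$.

\subsection{Extant estimators based on ratios}

Consider the transformed ratios
\[
z_t=\operatorname{sign}(y_ty_{t+h})\frac{\min(|y_t|,|y_{t+h}|)}{\max(|y_t|,|y_{t+h}|)},
\qquad
v_t=\frac{2z_t}{1+z_t^2}=\frac{2y_ty_{t+h}}{y_t^2+y_{t+h}^2},
\]
with $0/0=0$. The variable $v_t$ is Thorndike's measure of resemblance; see Archakov (2026), who studies it for independent elliptical pairs. Without outliers, $y_{t+h}/y_t$ is Cauchy with location $\rho$ and scale $\sqrt{1-\rho^2}$. Monta\~n\'es and Ruiz (2026) propose the median of the ratios, $\hat\rho_H$; the Quasi Maximum Likelihood (QML) estimator $\hat\rho_Q$, which maximizes $\sum_t\{\frac12\log(1-r^2)-\log(1-rv_t)\}$ over $r$; and the plug-in estimator $\hat\rho_P$, a continuous, odd and strictly increasing function of the sample mean $\bar z$.

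\begin{lemma}
\label{lem:incons}
In the Bernoulli design with $p>0$ and $\rho>0$, each of $\hat\rho_H$, $\hat\rho_Q$ and $\hat\rho_P$ converges almost surely to a positive limit that is strictly smaller than its limit when $p=0$.
\end{lemma}

\begin{proof}
The series is stationary and ergodic. The ratio has the Cauchy distribution with probability $\bar c$. Otherwise, it has a symmetric distribution with no atom at zero and positive mass on every open interval. Its distribution function is therefore strictly increasing, smaller than $1/2$ at zero and larger than $1/2$ just below $\rho$. This proves the claim for $\hat\rho_H$. The mean of $z_t$ is $\bar c$ times its positive uncontaminated value, which proves it for $\hat\rho_P$.

Finally, $\hat\rho_Q$ solves $\sum_t(v_t-r)/(1-rv_t)=0$. Each summand is nonincreasing in $r$, and its expectation is continuous, strictly decreasing and positive at $r=0$. At $r=\rho$, clean pairs contribute zero by the score identity. By symmetry, the other pairs contribute the expectation of $-\rho(1-v_t^2)/(1-\rho^2v_t^2)$, which is negative. The limiting root thus lies in $(0,\rho)$.
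\end{proof}

The bias persists when the outliers are very large. Let $p=0.1$ and $w_t=\pm\delta$ with $\delta\to\infty$. Whether the outliers replace the observations or are added to them, the limiting distribution of the ratio has mass $0.81$ on the Cauchy distribution, $0.09$ at zero, $0.045$ at each of $\pm\infty$ and $0.005$ at each of $\pm1$. For $\rho=0.5$, its median is $\rho-\sqrt{1-\rho^2}\tan(\pi/18)=0.347$.

\section{A consistent estimator via forward ratios}
\label{sec:est}

In this section, we estimate the fraction of clean pairs from the ratios and use it to remove the bias.

\subsection{Two moments of the ratios}

Define $\beta\in(-1,1)$ by $\rho=2\beta/(1+\beta^2)$, so that $|\rho|/2\le|\beta|\le|\rho|$. Consider the Chebyshev polynomials $\psi_1(v)=v$ and $\psi_3(v)=4v^3-3v$, and the sample means
\[
\hat m_k=\frac1n\sum_{t=1}^n\psi_k(v_t),\qquad k=1,3.
\]

\begin{lemma}
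\label{lem:mom}
Under (\ref{eq:M}), (I) and (S), for $k=1,3$,
\[
\left\{E(\hat m_k-c\beta^k)^2\right\}^{1/2}\le\left(\frac{12M^3+1}{n}\right)^{1/2}+8\eta .
\]
\end{lemma}

\begin{proof}
Since $|\psi_k(v_t)|\le1$, altering $\eta T$ observations changes $\hat m_k$ by at most $4\eta T/n\le8\eta$. We may therefore take $\eta=0$.

We first compute the expectation given $(O,w)$. For a clean pair with polar angle $\theta$, we have $v_t=\cos\vartheta$, where $\vartheta=2\theta-\pi/2$. Modulo $2\pi$, $\vartheta$ has the wrapped Cauchy density
\[
\frac{\sqrt{1-\rho^2}}{2\pi(1-\rho\cos\vartheta)}=\frac1{2\pi}\Big(1+2\sum_{j\ge1}\beta^j\cos j\vartheta\Big);
\]
see Kent and Tyler (1988) and McCullagh (1996). Hence $\psi_k(v_t)=\cos k\vartheta$ has expectation $\beta^k$. A pair with exactly one outlier has expectation zero, because $\psi_k(v_t)$ is odd in the clean observation, which is symmetric and independent of $(O,w)$. Consequently,
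\[
E(\hat m_k\mid O,w)=c\beta^k+\frac1n\sum_{t:\ t,\,t+h\in O}\psi_k(v_t).
\]
By (S), the terms of the last sum are centred and uncorrelated given $O$. The last term therefore has second moment at most $1/n$.

It remains to bound the conditional variance. Given $(O,w)$, $\psi_k(v_t)$ is a function of $X_t=(x_t,x_{t+h})$. The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation in absolute value (Kolmogorov and Rozanov, 1960). For $X_t$ and $X_{t+j}$, this is at most
\[
\frac{|\rho(j-h)|+|\rho(j)|+|\rho(j+h)|}{1-|\rho|}.
\]
Thus $\operatorname{Var}(\hat m_k\mid O,w)\le3M/\{n(1-|\rho|)\}$. By (\ref{eq:M}), the normalized spectral density is at most $M/(2\pi)$. For either sign, the frequencies $\lambda$ with $\pm\cos h\lambda>\cos\{\pi/(2M)\}$ therefore have spectral mass at most $1/2$. It follows that $1-|\rho|\ge\sin^2\{\pi/(4M)\}\ge1/(4M^2)$, which completes the proof.
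\end{proof}

\subsection{The estimator and its error}

The identity $c^2=|c\beta|^3/|c\beta^3|$ suggests an estimator of $c$. Choose a lower bound $c_0\in(0,1]$ for the fraction of clean pairs and a threshold $\tau\ge0$, and let
\begin{equation}
\label{eq:chat}
\hat c=\begin{cases}
1,&|\hat m_3|\le|\hat m_1|^3+\tau,\\[2pt]
\max\left\{c_0,\ \left(|\hat m_1|^3/|\hat m_3|\right)^{1/2}\right\},&\text{otherwise}.
\end{cases}
\end{equation}
The proposed corrected estimator is
\begin{equation}
\label{eq:est}
\hat\rho_C=\frac{2\hat\beta}{1+\hat\beta^2},\qquad \hat\beta=\frac{\hat m_1}{\hat c}.
\end{equation}
It lies in $[-1,1]$ and takes $O(T)$ operations to compute. With $\nu$ as in (\ref{eq:rate}), define
\[
R(\rho)=\min\left\{\nu+\epsilon|\rho|,\ \nu/\rho^2\right\}.
\]
Bounding a minimum by a weighted geometric mean gives
\begin{equation}
\label{eq:R}
R(\rho)\le\nu+\min\{\epsilon|\rho|,\nu/\rho^2\}\le\nu+\epsilon^{2/3}\nu^{1/3}.
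\end{equation}

\begin{theorem}
\label{th:upper}
Assume (\ref{eq:M}), (I) and (S), and let $c\ge c_0$ almost surely. Then
\begin{equation}
\label{eq:upper}
\left\{E(\hat\rho_C-\rho)^2\right\}^{1/2}\le C\min\left\{\nu+(1-c_0)|\rho|,\ \frac{\nu+\tau}{\rho^2}\right\},
\end{equation}
where $C$ depends only on $M$ and on a positive lower bound for $c_0$. In particular, let $\epsilon\le\epsilon_0<1/2$, $c_0=1-2\epsilon T/n$ and $\tau\le T^{-1/2}$. For $T\ge T_0(h,\epsilon_0)$, the RMSE of $\hat\rho_C$ is at most $C(M,\epsilon_0)R(\rho)$ throughout $\mathcal P(\epsilon,\eta)$.
\end{theorem}

\begin{proof}
Let $\Delta=\max_{k=1,3}|\hat m_k-c\beta^k|$. We bound $|\hat\beta-\beta|$ deterministically in terms of $\Delta$. By symmetry, take $\beta\ge0$. Both $c$ and $\hat c$ lie in $[c_0,1]$, so
\begin{equation}
\label{eq:first}
|\hat\beta-\beta|\le\frac{\Delta+\beta|\hat c-c|}{c_0}\le\frac{\Delta+(1-c_0)\beta}{c_0}.
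\end{equation}
For $\beta>0$, put $u=(\Delta+\tau)/\beta^3$ and note that $\Delta\le u\beta$. We claim that
\begin{equation}
\label{eq:second}
|\hat\beta-\beta|\le Cu\beta=C(\Delta+\tau)/\beta^2 .
\end{equation}
If $u\ge c_0/2$, this follows from (\ref{eq:first}). If $u<c_0/2$, the numbers $A=|\hat m_1|/\beta$ and $B=|\hat m_3|/\beta^3$ are within $u$ of $c$, and lie in $[c_0/2,3/2]$. On this range, $(A^3/B)^{1/2}$ is a Lipschitz function, equal to $c$ at $A=B=c$. Hence $\tilde c=(|\hat m_1|^3/|\hat m_3|)^{1/2}$ satisfies $|\tilde c-c|\le Cu$.

In the second case of (\ref{eq:chat}), $|\hat c-c|\le|\tilde c-c|$, because $c\ge c_0$. In the first case, $\tilde c^2\ge1-\tau/|\hat m_3|\ge1-2u/c_0$, so that $|\hat c-c|=1-c\le Cu$. In both cases, the first inequality in (\ref{eq:first}) gives (\ref{eq:second}).

The map $\beta\mapsto2\beta/(1+\beta^2)$ has Lipschitz constant 2 on $\mathbb R$, and Lemma \ref{lem:mom} gives $(E\Delta^2)^{1/2}\le C\nu$. Taking $L^2$ norms in (\ref{eq:first}) and (\ref{eq:second}) proves (\ref{eq:upper}). For the last statement, $1-c_0\le4\epsilon$, and $c_0\ge(1-2\epsilon_0)/2$ when $T$ is large.
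\end{proof}

The theorem has several consequences. When $\eta=0$ and $\tau\le T^{-1/2}$, the error is $O(T^{-1/2})$ at every fixed $\rho$, including $\rho=0$. The slower rate $T^{-1/6}$ arises only at autocorrelations of order $T^{-1/6}$. The estimator uses an upper bound for $\epsilon$, but it does not use $\eta$, $M$ or $\sigma$. Moreover, (S) was applied only to pairs of outliers $h$ periods apart. If there are no such pairs, (I) suffices and the outliers may take any values.

The proof also covers large additive outliers and an unknown mean. If a pair $Y_t=(y^0_t,y^0_{t+h})\ne0$ is moved to $Y_t'$, then $v_t$ changes by at most $4\|Y_t-Y_t'\|/\|Y_t\|$. Since $|\psi_k'|\le9$, $\Delta$ increases by at most
\begin{equation}
\label{eq:perturb}
\frac{36}{n}\sum_{t=1}^n\frac{\|Y_t-Y_t'\|}{\|Y_t\|}.
\end{equation}
Suppose that $|w_t|\ge\delta\sigma$ for some $\delta>0$. If the outliers are added to $x_t$, then (\ref{eq:perturb}) is at most $72\sum_{t\in O}|x_t|/(n\delta\sigma)$, and the theorem holds with $\nu+\epsilon/\delta$ in place of $\nu$. Thus, for $\eta=0$, the limiting error of $\hat\rho_C$ vanishes as the additive outliers grow, unlike that in the example of Section \ref{sec:prelim}. If the series has an unknown mean $\mu$, about which the outliers are symmetric, it can be centred by any $\hat\mu=\mu+O_p(\sigma\nu)$. For fixed $\delta$, we have $E\|Y_t\|^{-1}\le C/\sigma$, so (\ref{eq:perturb}) is $O_p(\nu)$ and the rates continue to hold in probability.

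\subsection{Asymptotic distribution}

A threshold slightly larger than $T^{-1/2}$ switches the correction off when it is not needed.

\begin{theorem}
\label{th:clt}
Consider the Bernoulli design with fixed $c_0<\bar c$, and let $\tau\to0$ and $\sqrt T\tau\to\infty$. Let $\Omega$ be the long-run covariance matrix of $(\psi_1(v_t),\psi_3(v_t))'$. Then
\[
\sqrt T(\hat\rho_C-\rho)\xrightarrow{d}N\left(0,\ \frac{4(1-\beta^2)^2}{(1+\beta^2)^4}\,g'\Omega g\right),
\]
where $g=(1,0)'$ if $p=0$ or $\rho=0$, and $g=(-\beta^2,1)'/(2\bar c\beta^2)$ otherwise. If $x_t$ is white noise, the limiting variance is $4E(v_t^2)$, which equals $2$ when $p=0$.
\end{theorem}

\begin{proof}
Write the outlier indicator and value at date $t$ as functions of $\zeta_t$, where $\zeta$ is Gaussian white noise independent of $x$. Then $v_t$ is a bounded function of the stationary Gaussian vector $(x_t,x_{t+h},\zeta_t,\zeta_{t+h})$, whose autocovariances are absolutely summable. Centred square-integrable functions of such a sequence satisfy the central limit theorem (Arcones, 1994, Theorem 4). Together with the expectations computed in Lemma \ref{lem:mom}, this gives
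\[
\sqrt T(\hat m_1-\bar c\beta,\ \hat m_3-\bar c\beta^3)'\xrightarrow{d}N(0,\Omega).
\]
In particular, $|\hat m_3|-|\hat m_1|^3=\bar c(1-\bar c^2)|\beta|^3+O_p(T^{-1/2})$. If $p=0$ or $\rho=0$, the leading term is zero, $\bar c\beta=\beta$, and $\hat\beta=\hat m_1$ with probability tending to one. Otherwise, $\hat\beta=\operatorname{sign}(\hat m_1)|\hat m_3/\hat m_1|^{1/2}$ with probability tending to one. The Delta method gives both limits. For white noise, the $y_t$ are independent and symmetric, so the $v_t$ are uncorrelated. If also $p=0$, then $v_t$ is the cosine of a uniform angle and $E(v_t^2)=1/2$.
\end{proof}

On uncontaminated white noise, $\hat\rho_C$ thus has the same asymptotic variance as the QML estimator. For any $p$, asymptotic 95\% significance bands for the hypothesis that $x_t$ is white noise are $\pm1.96\times2(\sum_tv_t^2)^{1/2}/n$. When the correction is active, the factor $\beta^{-2}$ in $g$ makes it costly for weak autocorrelations. We show next that this cost cannot be avoided.

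\section{Lower bounds for arbitrary estimators}
\label{sec:lower}

In this section, an estimator is any measurable function of $y_1,\dots,y_T$. The constructions are described for $h=1$. For a general lag, we interlace $h$ independent copies and keep the first $T$ observations.

\subsection{Outlier clusters that hide a change in the autocorrelation}

For a sequence $b=(b_t)_{t\in\mathbb Z}$ with $|b_t|\le1/10$, let $\Sigma(b)$ be the symmetric tridiagonal $T\times T$ matrix with unit diagonal and entry $b_t$ in position $(t,t+1)$. Let $f(b)$ be the density of $N(0,\Sigma(b))$. We call $b_t$ the \emph{link} between dates $t$ and $t+1$. The constant sequence $b=r\mathbf 1$ gives an MA(1) process with $\rho(1)=r$.

We use two kinds of outlier clusters, which modify the links as follows.
\begin{enumerate}
\item A \emph{plain cluster} on a finite set of dates $I$ sets $b_{j-1}=b_j=0$ for every $j\in I$.
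\item A \emph{paired cluster} on $\{t,t+1\}$ sets $b_{t-1}=b_{t+1}=0$ and multiplies $b_t$ by an independent fair sign.
\end{enumerate}
Let $K_I$ and $F_t$ be the operators that evaluate a function of $b$ after the respective modification, averaging over the sign in the second case. They commute, and $K_I=\prod_{j\in I}K_j$, where $K_j=K_{\{j\}}$. With $J_t=\{t-1,t,t+1,t+2\}$, define
\begin{equation}
\label{eq:G}
G_t=(K_t-1)+(K_{t+1}-1)-(F_t-1)+\prod_{j\in J_t}(1-K_j).
\end{equation}
The product equals $\sum_{\emptyset\ne I\subset J_t}(-1)^{|I|}(K_I-1)$. Hence
\[
G_t=\sum_{i=1}^{18}\gamma_i(L_{t,i}-1),\qquad\gamma_i\in\{-1,1\},
\]
where each $L_{t,i}$ is the operator of a cluster contained in $J_t$. The sizes of these 18 clusters add up to 36. Finally, put
\[
D^{(1)}_t=b_t\frac{\partial}{\partial b_t},\qquad D^{(3)}_t=b_t\frac{\partial}{\partial b_t}+G_t .
\]

\begin{lemma}
\label{lem:kill}
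For $k=1,3$, the operator $D_t^{(k)}$ maps every polynomial in $b$ of degree less than $k$ to zero.
\end{lemma}

\begin{proof}
The case $k=1$ is immediate. For $k=3$, each part of $D_t^{(3)}$ multiplies a monomial by a constant. For monomials of degree at most two, the constants are as follows.
\begin{center}
\small
\begin{tabular}{lcccc}
\hline
Monomial & $b_t\,\partial/\partial b_t$ & $K_t+K_{t+1}-2$ & $1-F_t$ & $\prod_{J_t}(1-K_j)$\\
\hline
Free of $b_{t-1},b_t,b_{t+1}$ & 0 & 0 & 0 & 0\\
$b_t^2$ & 2 & $-2$ & 0 & 0\\
$b_t$, or $b_tb_s$ with $s\ne t$ & 1 & $-2$ & 1 & 0\\
$b_{t-1}b_{t+1}$ & 0 & $-2$ & 1 & 1\\
All others & 0 & $-1$ & 1 & 0\\
\hline
\end{tabular}
\end{center}
The last row consists of the monomials that are free of $b_t$ and involve exactly one of $b_{t-1}$ and $b_{t+1}$. Every row adds up to zero.
\end{proof}

Fix $0<r\le1/20$ and $0\le q\le\log2$. For $0\le s\le q$, let $Q^{(1)}_s$ be the distribution with density $f(re^s\mathbf 1)$. To define $Q^{(3)}_s$, start from $b=re^s\mathbf 1$. For $1\le t<T$ and $1\le i\le18$, apply the cluster of $L_{t,i}$ a Poisson number of times with mean $q+\gamma_is$, all counts being independent. Then draw the series from $f(b)$ with the resulting links.

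\begin{lemma}
\label{lem:member}
The distribution $Q_s^{(3)}$ is that of a series of the form (\ref{eq:model}) satisfying (I) and (S), in which $x_t$ is an MA(1) process with $\rho(1)=re^s$. Each date belongs to $O$ with probability at most $72q$.
\end{lemma}

\begin{proof}
Let $O$ be the set of dates in $\{1,\dots,T\}$ covered by an applied cluster. The Poisson means are at most $2q$ and the cluster sizes add up to 36, which gives the bound $72q$. A link between two dates outside $O$ still equals $re^s$. A link between a date in $O$ and a date outside $O$ is zero. We can therefore generate the series by drawing $w$ from the normal distribution whose covariance matrix is the block of $\Sigma(b)$ indexed by $O$, and taking the other observations from an independent MA(1) process. This proves (I).

For $j\in O$, reversing the sign of $w_j$ amounts to reversing the signs of $b_{j-1}$ and $b_j$. If a plain cluster covers $j$, both links are zero. If a paired cluster covers $j$, one is zero and the other contains an independent fair sign that enters no other link. Thus (S) holds conditionally on the Poisson counts, and hence conditionally on $O$.
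\end{proof}

Let $d_{TV}$ denote the total variation distance. Let $d_H(P,Q)$ be the infimum, over couplings of $P$ and $Q$, of the expected number of dates at which the two series differ.

\begin{lemma}
\label{lem:dist}
There is an absolute constant $C$ such that, for $k=1,3$,
\[
d_{TV}\big(Q_0^{(k)},Q_q^{(k)}\big)\le Cqr^k\sqrt T,\qquad d_H\big(Q_0^{(k)},Q_q^{(k)}\big)\le Cqr^kT .
\]
\end{lemma}

\begin{proof}
Write $D_t=D_t^{(k)}$, and let $\bar f_s$ be the density of $Q_s^{(k)}$, which is a finite mixture of normal densities. For a Poisson variable $N$ with mean $\lambda$ and a bounded function $\varphi$, we have $\frac{d}{d\lambda}E\varphi(N)=E\{\varphi(N+1)-\varphi(N)\}$. Differentiating the factor $e^s$ and the Poisson means therefore gives
\begin{equation}
\label{eq:deriv}
\frac{\partial\bar f_s}{\partial s}=E\sum_{t=1}^{T-1}(D_tf)(b),
\end{equation}
where the expectation is over the links. We bound the terms for fixed $b$ with $|b_t|\le2r$.

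Let $\xi=\Sigma(b)^{-1/2}y$, which is standard normal under $f(b)$. For a finitely supported sequence $u$, put
\[
A_u=\Sigma(b)^{-1/2}\{\Sigma(b+u)-\Sigma(b)\}\Sigma(b)^{-1/2}.
\]
The map $u\mapsto A_u$ is linear. The eigenvalues of $\Sigma(b)$ are at least $4/5$, so the Frobenius norm satisfies $\|A_u\|_F\le2\|u\|$. For $\|u\|\le1/4$, the likelihood ratio is square integrable under $f(b)$, and has the Hermite expansion
\begin{equation}
\label{eq:hermite}
\frac{f(b+u)}{f(b)}=\sum_{j\ge0}\frac{\langle A_u^{\otimes j},H_{2j}(\xi)\rangle}{2^jj!}=\sum_{j\ge0}\Lambda_j(u^{\otimes j}).
\end{equation}
Here $H_m$ is the Hermite tensor of order $m$, and the second equality defines the linear maps $\Lambda_j$ induced by the tensor powers of $u\mapsto A_u$. To verify (\ref{eq:hermite}), note that both sides have inner product $\exp(\theta'A_u\theta/2)$ with $\exp(\theta'\xi-\|\theta\|^2/2)$, for every $\theta\in\mathbb R^T$. The ranges of the $\Lambda_j$ are mutually orthogonal. Since $E\langle S,H_m(\xi)\rangle^2\le m!\|S\|_F^2$ and $(2j)!\le4^j(j!)^2$, the operator norm of $\Lambda_j$ is at most $2^j$.

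Let $U_{t,j}$ be the tensor obtained by applying $D_t$ to the function $b'\mapsto(b'-b)^{\otimes j}$ and then setting $b'=b$. By (\ref{eq:hermite}),
\[
\frac{(D_tf)(b)}{f(b)}=\sum_{j\ge0}\Lambda_j(U_{t,j}).
\]
Lemma \ref{lem:kill} gives $U_{t,j}=0$ for $j<k$. Each of the 18 clusters moves $b$ by a vector of norm at most $2r\sqrt6\le5r\le1/4$, and the derivative in $D_t$ contributes only for $j=1$. Hence $\|U_{t,j}\|_F\le18(5r)^j$ for $j\ge k$. Furthermore, $U_{t,j}$ involves only the links $t-2,\dots,t+2$, so it is orthogonal to $U_{t',j}$ when $|t-t'|\ge5$. This gives $\|\sum_tU_{t,j}\|_F^2\le5\sum_t\|U_{t,j}\|_F^2$. As $10r\le1/2$, the Cauchy--Schwarz inequality yields
\begin{align}
\Big(\int|(D_tf)(b)|\,dy\Big)^2&\le18^2\sum_{j\ge k}(10r)^{2j}\le Cr^{2k},\label{eq:one}\\
\Big(\int\Big|\sum_t(D_tf)(b)\Big|\,dy\Big)^2&\le5T\cdot18^2\sum_{j\ge k}(10r)^{2j}\le CTr^{2k}.\label{eq:all}
\end{align}
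Integrating (\ref{eq:deriv}) over $s$ and using (\ref{eq:all}) proves the bound for $d_{TV}$.

For $d_H$, we use Kantorovich--Rubinstein duality, which holds for any lower semicontinuous metric on a Polish space (Villani, 2003, Theorem 1.14). It states here that $d_H(P,Q)$ is the supremum of $\int\varphi\,d(P-Q)$ over measurable functions $\varphi$ that change by at most one when one coordinate is changed. Every link modified by $D_t$ touches $J_t$, so the distribution of the observations outside $J_t$ is unaffected. Thus $(D_tf)(b)$ integrates to zero over the coordinates in $J_t$. Subtracting from $\varphi$ its value with these coordinates set to zero, we obtain from (\ref{eq:one})
\[
\Big|\int\varphi\,(D_tf)(b)\,dy\Big|\le4\int|(D_tf)(b)|\,dy\le Cr^k .
\]
Summing over $t$ and integrating (\ref{eq:deriv}) over $s$ completes the proof.
\end{proof}

\subsection{The minimax rate}

\begin{theorem}
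\label{th:lower}
There is a constant $a_h>0$, depending only on $h$, such that the following statements hold for all $T\ge2h$, all $\epsilon,\eta\in[0,1/2]$ and every estimator of $\rho$.
\begin{enumerate}
\item[(i)] For $0<r\le1/20$, the supremum of its RMSE over the models in $\mathcal P(\epsilon,\eta)$ with $r\le\rho\le2r$ is at least $a_h\min\{r,R(r)\}$.
\item[(ii)] The supremum of its RMSE over $\mathcal P(\epsilon,\eta)$ is at least $a_h(\nu+\epsilon^{2/3}\nu^{1/3})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a\le1/720$ be a small positive constant depending on $h$, and take
\[
q=a\min\{1,\nu/r\}\quad\text{if }k=1,\qquad q=a\min\{\epsilon,\nu/r^3\}\quad\text{if }k=3.
\]
In both cases, $qr^k\le a\nu$. Consider the interlaced versions of $Q_0^{(k)}$ and $Q_q^{(k)}$. Their Gaussian processes satisfy (\ref{eq:M}) and have $\rho(h)=r$ and $\rho(h)=re^q\le2r$, respectively. Interlacing multiplies the bounds of Lemma \ref{lem:dist} by at most $h$. If $\eta\le T^{-1/2}$, then $d_{TV}\le2Cha$. If $\eta>T^{-1/2}$, then $d_H\le2Cha\eta T$. In either case, for $a$ small enough, the two series can be coupled so that they differ at no more than $\eta T$ dates with probability at least $0.9$. We extend this coupling to the underlying variables of each model by using their conditional distributions given the series.

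In each model, discard all the outliers whenever $|O|>\epsilon T$. This event depends only on the Poisson counts, so (I) and (S) are preserved. By Lemma \ref{lem:member} and Markov's inequality, it has probability at most $0.1$. Next, in the first model, replace the series by that of the second model whenever the two differ at no more than $\eta T$ dates. Both resulting models belong to $\mathcal P(\epsilon,\eta)$, and their observed series coincide with probability at least $0.7$.

On this event, the two absolute errors of any estimator add up to at least $r(e^q-1)\ge rq$. One of the two RMSEs is therefore at least $0.35\,rq$. The choices $k=1$ and $k=3$ give the lower bounds
\begin{equation}
\label{eq:two}
0.35\,a\min\{r,\nu\}\qquad\text{and}\qquad0.35\,a\min\{\epsilon r,\nu/r^2\}.
\end{equation}
By (\ref{eq:R}), $\min\{r,R(r)\}$ is at most the sum of these two minima, which proves (i).

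For (ii), the first bound in (\ref{eq:two}) with $r=1/20$ is at least a constant multiple of $\nu$, since $\nu\le3/2$. This suffices if $\epsilon\le\nu$. If $\epsilon>\nu$, take $r=(\nu/\epsilon)^{1/3}/20$ in the second bound. The minimum then equals $\epsilon^{2/3}\nu^{1/3}/20$, and $\epsilon^{2/3}\nu^{1/3}>\nu$.
\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} together establish the minimax rate (\ref{eq:rate}), uniformly over $\epsilon\le\epsilon_0<1/2$. Part (i) shows that the dependence of the error on $\rho$ is also of the optimal order; the minimum with $r$ appears only because a constant estimator has error at most $r$ on $[r,2r]$. Hence reducing the series to two averages of its ratios at lag $h$ loses at most a constant factor in minimax error.

The restriction $\epsilon<1/2$ is necessary. Suppose that $\rho(h)$ is the only nonzero autocorrelation at a positive lag, and replace every second block of $h$ observations by independent standard normal variables. At most half of the dates are affected, and the remaining observations are white noise whatever the value of $\rho(h)$.

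\subsection{Outliers without random signs}

Finally, we show that independence between the outliers and the series is not sufficient for consistency. The proof combines a standard cluster expansion with the splitting of a signed density into its positive and negative parts, a device used for independent data by, among others, Chen, Gao and Ren (2018).

\begin{theorem}
\label{th:nosign}
Consider the models with $\eta=0$ and $|O|\le\epsilon T$ that satisfy (\ref{eq:M}) and (I), but not necessarily (S). For $0<\epsilon\le1/2$ and every $T$, every estimator has RMSE at least $\epsilon/2000$ in one of these models.
\end{theorem}

\begin{proof}
Let $r=\epsilon/700$. Write $f_\ell(b)$ for the density $f(b)$ in dimension $\ell$, and let $Z_t$ be the operator that sets $b_t=0$. Define
\[
\kappa_\ell=\Big[\prod_{t=1}^{\ell-1}(1-Z_t)f_\ell\Big](r\mathbf 1),
\]
so that $\kappa_1$ is the standard normal density. A density $f(b)$ factorizes at every zero link. Expanding $1=\prod_t\{Z_t+(1-Z_t)\}$ therefore gives
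\begin{equation}
\label{eq:comp}
f_m(r\mathbf 1)=\sum_{\ell_1+\dots+\ell_j=m}\kappa_{\ell_1}\otimes\dots\otimes\kappa_{\ell_j},
\end{equation}
where the sum is over all divisions of $m$ dates into consecutive blocks. For $\ell\ge2$, $\kappa_\ell$ integrates to zero, so its positive and negative parts $\kappa_\ell^+$ and $\kappa_\ell^-$ have the same mass $\omega_\ell$. Put $\omega_1=1$.

To bound $\omega_\ell$, allow complex links with $|b_t|\le1/8$. In operator norm, $\|\Sigma(b)-I\|\le1/4$ and $\|\Sigma(b)^{-1}-I\|\le1/3$. Thus $f_\ell(b)$ is holomorphic in $b$ and is bounded in modulus by $(2\pi)^{-\ell/2}(4/3)^{\ell/2}e^{-\|y\|^2/3}$, whose integral is $2^{\ell/2}$. By the Schwarz lemma, applying $1-Z_t$ at $b_t=r$ multiplies this bound by at most $16r$. Hence
\[
\omega_\ell\le\tfrac12\,2^{\ell/2}(16r)^{\ell-1}\le(23r)^{\ell-1},\qquad\ell\ge2 .
\]

Divide $\{1,\dots,T\}$ at random into consecutive blocks, giving the lengths $(\ell_1,\dots,\ell_j)$ probability $S^{-1}\prod_i\omega_{\ell_i}$, where $S$ is the normalizing constant. Let $O$ be the union of the blocks of length at least two. A given interval of length $\ell\ge2$ is a block with probability at most $\omega_\ell$, as can be seen by comparing each such division with the one that splits the interval into single dates. Each date thus belongs to $O$ with probability at most $\sum_{\ell\ge2}\ell\omega_\ell\le69r<\epsilon/10$.

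In the first model, $x_t$ is standard white noise, and the outlier blocks are drawn independently with densities $\kappa_\ell^+/\omega_\ell$. The observed density is $S^{-1}\sum\bigotimes_i\kappa^+_{\ell_i}$. In the second model, $x_t$ is an MA(1) process with unit variance and $\rho(1)=r$, and the outlier blocks have densities $\kappa_\ell^-/\omega_\ell$. Given the blocks, the maximal runs of clean observations are independent. Expanding the density of each run by (\ref{eq:comp}), and using $\kappa_1^-=0$, the observed density is
\[
S^{-1}\sum\bigotimes_i\big(\kappa_{\ell_i}+\kappa^-_{\ell_i}\big)=S^{-1}\sum\bigotimes_i\kappa^+_{\ell_i}.
\]
The two series therefore have the same distribution, and so do their interlaced versions. Discarding the outliers whenever $|O|>\epsilon T$ changes each series with probability at most $0.1$. The resulting series can be coupled to coincide with probability at least $0.8$, so one of the two RMSEs is at least $0.4r\ge\epsilon/2000$.
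\end{proof}

\section{Conclusions}
\label{sec:concl}

The forward ratios of a contaminated series carry information on both the autocorrelation and the fraction of clean pairs. When the outliers are independent of the series and have random signs, two averages of the ratios remove the asymptotic bias, for any dates and sizes and any fraction of outliers below one half. The resulting closed-form estimator attains the minimax rate $T^{-1/2}+\epsilon^{2/3}T^{-1/6}$, and it remains rate optimal when some further observations are altered arbitrarily. Patches of outliers with dependent signs can reproduce serial correlation exactly, and no estimator can then be consistent.

The results have three limitations. The rates are proved for Gaussian series with summable autocorrelations. The correction is exact for replacement outliers, while for additive outliers it becomes exact only as their size grows. Finally, we have not optimized the constants or carried out simulations. The factor $\rho^{-2}$ in the error indicates that the correction is best suited to persistent or long series.

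\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Archakov, I. (2026). A robust similarity estimator. arXiv:2601.12198.
\item Arcones, M.A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \textit{Annals of Probability}, 22, 2242--2274.
\item Bhatia, K., Jain, P., Kamalaruban, P. and Kar, P. (2016). Efficient and consistent robust time series analysis. arXiv:1607.00146.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \textit{Annals of Statistics}, 46, 1932--1960.
\item D\"urre, A., Fried, R. and Liboschik, T. (2015). Robust estimation of (partial) autocorrelation. \textit{WIREs Computational Statistics}, 7, 205--222.
\item Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. \textit{Statistics and Computing}, 26, 61--71.
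\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \textit{Annals of Statistics}, 46, 2844--2870.
\item Hurwicz, L. (1950). Least-squares bias in time series. In T.C. Koopmans (ed.), \textit{Statistical Inference in Dynamic Economic Models}. Wiley.
\item Kent, J.T. and Tyler, D.E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. \textit{Journal of Applied Statistics}, 15, 247--254.
\item Kolmogorov, A.N. and Rozanov, Y.A. (1960). On strong mixing conditions for stationary Gaussian processes. \textit{Theory of Probability and its Applications}, 5, 204--208.
\item Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\item K\"unsch, H. (1984). Infinitesimal robustness for autoregressive processes. \textit{Annals of Statistics}, 12, 843--863.
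\item Ma, Y. and Genton, M.G. (2000). Highly robust estimation of the autocovariance function. \textit{Journal of Time Series Analysis}, 21, 663--684.
\item Martin, R.D. and Yohai, V.J. (1986). Influence functionals for time series. \textit{Annals of Statistics}, 14, 781--818.
\item Martin, R.D. and Yohai, V.J. (1991). Bias robust estimation of autoregression parameters. In \textit{Directions in Robust Statistics and Diagnostics, Part I}, 233--246. Springer.
\item McCullagh, P. (1996). M\"obius transformation and Cauchy parameter estimation. \textit{Annals of Statistics}, 24, 787--808.
\item Monta\~n\'es, A. and Ruiz, E. (2026). Robust estimation of the autocorrelation function via forward ratios. arXiv:2607.23744.
\item Parzen, E. (1963). On spectral analysis with missing observations and amplitude modulation. \textit{Sankhy\=a A}, 25, 383--392.
\item Reschenhofer, E. (2019). Heteroscedasticity-robust estimation of autocorrelation. \textit{Communications in Statistics -- Simulation and Computation}, 48, 1251--1263.
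\item Villani, C. (2003). \textit{Topics in Optimal Transportation}. American Mathematical Society.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \textit{Annals of Statistics}, 48, 1981--2007.
\end{list}

\end{document}
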